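\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[Indistinguishable divergence times]{How far apart can indistinguishable divergence times be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Evans and Warnow showed that two nearby divergence times can give the same distribution of data in a rates--across--sites model, and asked how far apart such times can be. For the Neyman, Jukes--Cantor and Kimura models we characterize the pairs of trees that give the same data when the first has some gamma distribution of rates and the second has an unrestricted one. In the three taxon example of Evans and Warnow, the alternatives to an edge-length $\sigma$ form an explicit interval, with end-points asymptotic to $\sigma\log 2$ and $\sigma\log\sigma$ for large $\sigma$. If instead both rates are finite sums of independent exponentials, the supremum of the ratio of the two edge-lengths is exactly $1/\log 2$.

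We also treat any fixed, stationary, time-reversible model with positive substitution rates, on any clock-like binary tree with at least three taxa in which only the age of the root is unknown. As that age grows, the factors by which an alternative to some gamma distribution can change it fill the interval from $(\log\kappa)/(\kappa-1)$ to $(\kappa\log\kappa)/(\kappa-1)$. Here $\kappa>1$ is the smallest ratio of successive distinct non-zero eigenvalues of the rate matrix. With only one non-zero eigenvalue, every factor occurs.
\end{abstract}

\maketitle

\section{Introduction}

Statistical estimates of divergence times usually allow the sites of a sequence to evolve at different speeds. In a \emph{rates--across--sites} model, each site multiplies all the edge-lengths of the tree by its own rate, and the rates are independent draws from an unknown distribution. Following \cite{Yan93}, that distribution is most often taken to be a gamma. Since this choice is made for convenience, one would like to know how wrong the resulting dates can be when the gamma model fits the data perfectly.

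If the only competitors are other gamma distributions, the situation is well understood. Allman, An\'e and Rhodes \cite{AAR08} proved that the four-state General Time-Reversible model with gamma rates is identifiable, and Chai and Housworth \cite{CH11} obtained generic identifiability in the presence of invariable sites. Comparisons of pairs of taxa do not suffice when the rate matrix has a single non-zero eigenvalue \cite{Ste09}, but generically they do otherwise \cite{WS10}.

Less is known for other distributions. Steel, Sz\'ekely and Hendy \cite{SSH94} found edge-lengths and discrete rate distributions for which different topologies give the same data. Mossel and Roch \cite{MR13} showed that this cannot happen on sufficiently large trees with edge-lengths in a fixed range, under a regularity condition on the rates.

The closest work to ours is that of Evans and Warnow \cite{EW04}. They studied the Neyman two-state model on a clock-like tree with three taxa, a known root state and one unknown edge-length. They found two values $\sigma\ne\tau$ of this length that give the same data, each with a rate that is a sum of nine independent exponentials. Their argument is perturbative, and they left open whether $\sigma$ and $\tau$ can be far apart, and if so how far.

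In this paper we answer that question. The main tool is an exact criterion for group-based models on arbitrary trees (Theorem~\ref{thm:criterion}). In these models the data record the Laplace transform of the rate at finitely many linear combinations of the edge-lengths. A second tree can reproduce the data of a first tree with \emph{some} gamma distribution if and only if its linear combinations are a strictly increasing, strictly convex function of the \emph{logarithms} of those of the first. The competing rate can always be given a smooth log-concave density. The criterion is unchanged if the gamma family is enlarged to all self-decomposable distributions, which include the lognormal and the inverse Gaussian.

In the example of \cite{EW04}, the criterion gives the possible $\tau$ in closed form (Theorem~\ref{thm:three}). One always has $\tau>\sigma\log 2$, whereas $\tau/\sigma$ has no upper bound. When both rates are sums of independent exponentials, with any finite number of summands, the supremum of $\tau/\sigma$ is $1/\log 2=1.44\ldots$ (Theorem~\ref{thm:exp}).

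We then consider a stationary time-reversible model on a clock-like tree with any number $n\ge3$ of taxa, and suppose that the rate matrix and the ages of all nodes but the root are known. As the root becomes older, the possible ratios between a competing age and the age under gamma rates fill an interval that depends only on the eigenvalues of the rate matrix (Theorem~\ref{thm:gtr}). In particular, the interval is the same for every number of taxa. For the Jukes--Cantor model it is $(0,\infty)$.

These are worst-case results. The constructions choose the rate distributions to suit the trees, and the data they produce may be close to saturation. However, large errors do not require a special gamma distribution. In the example of \cite{EW04}, and in stationary models with one non-zero eigenvalue, \emph{every} gamma distribution allows errors by arbitrarily large factors once the root is old enough. The competitor can then be taken arbitrarily close to that gamma in total variation, although the one we construct has atoms (Theorem~\ref{thm:fixed}).

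Section~\ref{sec:basics} sets out the models and Section~\ref{sec:criterion} proves the criterion. Sections~\ref{sec:three}--\ref{sec:fixed} contain the examples and the matching bounds. Section~\ref{sec:conclusion} discusses what remains open.

\section{Basics}\label{sec:basics}

A \emph{rate} is a random variable $A$ with values in $[0,\infty)$ that is not almost surely $0$. Put
\[
L_A(z)=\bE[e^{-zA}],\qquad \psi_A(z)=-\log L_A(z),\qquad z\ge0.
\]
The function $\psi_A$ is continuous, strictly increasing and concave, vanishes at $0$, and is analytic on $(0,\infty)$. For the gamma distribution with shape $\alpha$ and scale $d$ it is $\alpha\log(1+dz)$. We call a rate \emph{log-concave} if it has a smooth, positive, log-concave density on $(0,\infty)$. Such a density is unimodal and has moments of all orders.

A rate $A$ is \emph{self-decomposable} if, for each $0<c<1$, it has the distribution of $cA+A_c$ with $A_c\ge0$ independent of $A$. Finite sums of independent gamma variables are self-decomposable, as are lognormal and inverse Gaussian variables \cite{Bon92}. We need just one property of such rates:
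\begin{equation}\label{eq:sd}
u\mapsto\psi_A(e^u)\quad\text{is strictly convex.}
\end{equation}
Indeed, $\psi_A(z)-\psi_A(cz)=-\log\bE[e^{-zA_c}]$ is non-decreasing in $z$, so $cz\psi_A'(cz)\le z\psi_A'(z)$. Thus $z\psi_A'(z)$ is non-decreasing. If it were constant on an interval, analyticity would give $\psi_A(z)=a+b\log z$ on $(0,\infty)$ with $b>0$, contradicting $\psi_A(0)=0$.

Characters take values in a finite set. The rate matrix $Q$ has positive off-diagonal entries and is reversible with respect to its stationary distribution $\pi$. Trees are rooted and have positive edge-lengths. Given $A=r$, the transition matrix on an edge of length $t$ is $\exp(rtQ)$. We write
\[
(T,A)\sim(T',B)
\]
if the trees $T$ and $T'$, with rates $A$ and $B$, give the same distribution to the states $X_1,\dots,X_n$ of the taxa. Both sides use the same $Q$ and the same distribution at the root. If the trees differ in only one parameter, we write that parameter in place of the tree. As in \cite{EW04}, the mean rate is not assumed known.

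By a \emph{group-based} model we mean one whose state space is $\bZ_2$ or $\bZ_2\times\bZ_2$, in which $Q(a,b)$ depends only on $a+b$, and whose root state is either uniform or known to be $0$. This covers the Neyman, Jukes--Cantor and Kimura models. Each homomorphism $\eta$ from the group to $\{\pm1\}$ satisfies $Q\eta=-\lambda_\eta\eta$, with $\lambda_\eta>0$ unless $\eta=1$. For an $n$-tuple $\chi=(\chi_1,\dots,\chi_n)$ of homomorphisms, let $\chi_e$ be the product of the $\chi_i$ over the taxa below the edge $e$, and put
\[
\ell_\chi(T)=\sum_e\lambda_{\chi_e}t_e,
\]
where $t_e$ is the length of $e$. Call $\chi$ \emph{admissible} if $\chi\ne(1,\dots,1)$ and, when the root is uniform, also $\prod_i\chi_i=1$.

Given the rate, the increments along the edges are independent. Hence $\bE[\prod_i\chi_i(X_i)]=L_A(\ell_\chi(T))$ for admissible $\chi$, while for other $\chi$ this expectation is $0$ or $1$ regardless of $T$ and $A$. By Fourier inversion (see \cite{ES93,SS03}),
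\begin{equation}\label{eq:fourier}
(T,A)\sim(T',B)\iff \psi_A(\ell_\chi(T))=\psi_B(\ell_\chi(T'))\ \text{ for all admissible }\chi.
\end{equation}

Finally, $\Lambda(x,x')=(x'-x)/\log(x'/x)$ denotes the logarithmic mean of distinct positive numbers. It lies strictly between $x$ and $x'$ and is at least $\sqrt{xx'}$.

\section{The criterion}\label{sec:criterion}

\begin{theorem}\label{thm:criterion}
For a finite non-empty set $\cP$ of pairs of positive numbers, the following are equivalent.
\begin{itemize}
\item[(i)] There are a self-decomposable rate $A$ and a rate $B$ with $\psi_A(x)=\psi_B(y)$ for all $(x,y)\in\cP$.
\item[(ii)] The members of $\cP$ can be listed as $(x_1,y_1),\dots,(x_N,y_N)$ so that $x_1<\dots<x_N$, $y_1<\dots<y_N$, and the slopes
\[
m_i=\frac{y_{i+1}-y_i}{\log x_{i+1}-\log x_i},\qquad 1\le i<N,
\]
are strictly increasing.
\item[(iii)] The equations in (i) hold for some gamma rate $A$ and some log-concave rate $B$.
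\end{itemize}
\end{theorem}

For a group-based model, take $\cP$ to be the set of pairs $(\ell_\chi(T),\ell_\chi(T'))$ with $\chi$ admissible. By \eqref{eq:fourier}, condition (ii) then says exactly when $(T,A)\sim(T',B)$ for some gamma $A$ and some $B$. Once $T$ and the topology of $T'$ are fixed, it is a finite system of \emph{linear} equations and strict inequalities in the edge-lengths of $T'$.

\begin{proof}
Clearly (iii) implies (i). Suppose (i) holds. The function
\[
F(u)=\psi_B^{-1}(\psi_A(e^u))
\]
is defined whenever $e^u$ is at most the largest first coordinate in $\cP$, and $y=F(\log x)$ on $\cP$. Since $\psi_B^{-1}$ is convex and strictly increasing, \eqref{eq:sd} shows that $F$ is strictly increasing and strictly convex. This gives (ii).

For the remaining implication we use the following interpolation statement.
\begin{quote}
$(*)$ Let $0=y_0<\dots<y_N$ and $0=v_0<\dots<v_N$, and suppose that the numbers $s_i=(v_i-v_{i-1})/(y_i-y_{i-1})$ satisfy $s_1>\dots>s_N$. Then for all large $M$ there is a log-concave rate $B$ with $\psi_B(y_i)=Mv_i$ for every $i$.
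\end{quote}
Assume (ii) and put $v_i=\log(1+dx_i)$ for $1\le i\le N$. As $d\to\infty$, we have $s_1\to\infty$ and $s_{i+1}\to1/m_i$. So $(*)$ applies for some $d$, and (iii) holds with $A$ gamma of shape $M$ and scale $d$.

We prove $(*)$ by combining Laplace's method with a fixed point argument. Put $s_0=s_1+1$, $s_{N+1}=0$, $y_{-1}=-1$ and $v_{-1}=-s_0$. For $0\le i\le N$ choose $u_i\in(s_{i+1},s_i)$. The identity
\[
(v_j-y_ju)-(v_{j-1}-y_{j-1}u)=(y_j-y_{j-1})(s_j-u),\qquad 0\le j\le N,
\]
shows that $j=i$ is the unique maximizer of $v_j-y_ju_i$ over $-1\le j\le N$.

Let $\Theta$ be the cube of vectors $(\theta_0,\dots,\theta_N)$ with $|\theta_j-v_j|\le\delta$ for all $j$, and set $\theta_{-1}=v_{-1}$. Fix $0<\delta<u_N$ so small that, for every $i$, the index $j=i$ maximizes $\theta_j-y_ju$ whenever $\theta\in\Theta$ and $|u-u_i|\le\delta$. Define
\[
f_\theta(r)=\Big(\sum_{j=-1}^N e^{M\theta_j-y_jr}\Big)^{-1},
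\qquad
I_i(\theta)=\int_0^\infty e^{M\theta_i-y_ir}f_\theta(r)\,dr .
\]
The function $f_\theta$ is smooth and log-concave, because a sum of exponentials is log-convex.

The integrand of $I_i$ is at least $1/(N+2)$ when $|r/M-u_i|\le\delta$. It is everywhere at most $\min(1,e^{MD-r})$, where $D=v_N+\delta+s_0$, as one sees by keeping only the term $j=i$ or $j=-1$ of the sum. Hence
\[
\frac{2\delta M}{N+2}\le I_i(\theta)\le MD+1,\qquad \theta\in\Theta,\quad 0\le i\le N.
\]
For large $M$, the continuous map $\theta\mapsto(v_i+M^{-1}\log I_i(\theta))_{i=0}^N$ therefore sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point, and at that point
\[
\int_0^\infty e^{-y_ir}f_\theta(r)\,dr=e^{-M\theta_i}I_i(\theta)=e^{-Mv_i},\qquad 0\le i\le N.
\]
The case $i=0$ says that $f_\theta$ is a probability density, and the other cases give $(*)$.
\end{proof}

\noindent{\bf Remark.} If both rates are unrestricted, the equations in (i) can be solved exactly when the two coordinates rank the members of $\cP$ in the same way. This is in essence the mechanism of \cite{SSH94}, where the distributions are discrete. Statement $(*)$ shows that both rates can be taken log-concave: apply it to the $x_i$ and to the $y_i$, with $v_i-v_{i-1}=\varepsilon^i$ for small $\varepsilon$ and with the same $M$.

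\section{The example with three taxa}\label{sec:three}

We return to the setting of \cite{EW04}. Taxa $1$ and $2$ diverged at age $1$. Their common ancestor is joined to the root by an edge of length $\sigma>0$, and taxon $3$ is joined to the root by an edge of length $H=1+\sigma$. Characters follow the Neyman model with known root state. We scale $Q$ so that its non-zero eigenvalue is $-1$. The values of $\ell_\chi$ are then
\begin{equation}\label{eq:four}
2,\qquad H,\qquad H+2,\qquad 2H.
\end{equation}
The competing tree has edge-length $\tau>0$ and root age $H'=1+\tau$.

\begin{theorem}\label{thm:three}
In this example, $(\sigma,A)\sim(\tau,B)$ for some gamma rate $A$ and some rate $B$ if and only if $\sigma=\tau=1$, or $\sigma>1$ and
\begin{equation}\label{eq:big}
\frac{2\log\frac{2+2\sigma}{3+\sigma}}{\log\frac{3+\sigma}{1+\sigma}}
<\tau-1<
\frac{2\log\frac{1+\sigma}{2}}{\log\frac{3+\sigma}{1+\sigma}},
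\end{equation}
or $\sigma,\tau<1$ and
\begin{equation}\label{eq:small}
\frac{\log(1+\sigma)}{2\log\frac{2}{1+\sigma}}
<\frac{\tau}{1-\tau}<
\frac{\log(1+\sigma)}{2\log\frac{3+\sigma}{2+2\sigma}}.
\end{equation}
The answer is the same if $A$ may be any self-decomposable rate, or if $B$ must be log-concave. In all three cases $\tau>\sigma\log2$.
\end{theorem}

For instance, when $\sigma=9$ the possible $\tau$ run from about $6.6$ to about $18.7$. As $\sigma\to\infty$, the end-points given by \eqref{eq:big} are asymptotic to $\sigma\log2$ and $\sigma\log\sigma$.

\begin{proof}
We apply Theorem~\ref{thm:criterion}. The numbers \eqref{eq:four} are ranked alike in the two trees exactly when $\sigma-1$ and $\tau-1$ have the same sign or both vanish. The case $\sigma=1$ follows. For $\sigma>1$ the order is $2<H<H+2<2H$, and the slopes are
\[
\frac{\tau-1}{\log(H/2)},\qquad \frac{2}{\log((H+2)/H)},\qquad \frac{\tau-1}{\log(2H/(H+2))}.
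\]
For $\sigma<1$ the order is $H<2<2H<H+2$, and the slopes are
\[
\frac{1-\tau}{\log(2/H)},\qquad \frac{2\tau}{\log H},\qquad \frac{1-\tau}{\log((H+2)/(2H))}.
\]
Requiring these to increase gives \eqref{eq:big} and \eqref{eq:small}.

The left inequality of \eqref{eq:big} can be written as $\tau+1>\Lambda(1+\sigma,3+\sigma)\log2$. Here $\Lambda(1+\sigma,3+\sigma)\ge\sqrt{(1+\sigma)(3+\sigma)}>\sigma+\frac32$, and $\frac32\log2>1$. So $\tau>\sigma\log2$. The left inequality of \eqref{eq:small}, together with $\log(1+\sigma)\ge2\sigma/(2+\sigma)$, gives
\[
\tau>\frac{\log(1+\sigma)}{2\log2-\log(1+\sigma)}
\ge\frac{\sigma}{2\log2-\sigma(1-\log2)}>\frac{\sigma}{2\log2}.
\]
This exceeds $\sigma\log2$ because $2(\log2)^2<1$.
\end{proof}

We next restrict both rates to be sums of exponentials, as in \cite{EW04}, but with no limit on the number of summands.

\begin{theorem}\label{thm:exp}
In this example, if $A$ and $B$ are both self-decomposable and $(\sigma,A)\sim(\tau,B)$, then
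\[
\log2<\tau/\sigma<1/\log2 .
\]
Conversely, let $\log2<c<1/\log2$. For every sufficiently large $\sigma$ there are rates $A$ and $B$, each a finite sum of independent exponential variables, with $(\sigma,A)\sim(c\sigma,B)$.
\end{theorem}

\begin{proof}
The first assertion is Theorem~\ref{thm:three} applied in both directions. For the converse, let $H>2$ and define
\[
\gamma_H(d)=\big(\log(1+dz)\big)_{z=2,\,H,\,H+2,\,2H}\in\bR^4,\qquad d>0.
\]
Let $S_H$ be the set of non-empty finite sums of these vectors, and let $C_H$ be the convex cone they generate. By \eqref{eq:fourier}, we must show that $S_H$ meets $S_{H'}$ when $H=1+\sigma$, $H'=1+c\sigma$ and $\sigma$ is large.

We first show that if $p$ is an interior point of $C_H$, then $Mp\in S_H$ for all large $M$. The Jacobian of $(d_1,\dots,d_4)\mapsto\sum_j\gamma_H(d_j)$ is the Cauchy matrix with entries $(z^{-1}+d_j)^{-1}$, which is non-singular for distinct $d_j$. So $S_H$ contains an open ball, with centre $p_0$ and radius $\varepsilon$, say. In particular $C_H$ has non-empty interior. For each positive integer $k$, the set $S_H$ also contains the ball with centre $kp_0$ and radius $k\varepsilon$.

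The point $p$ is interior to the cone generated by finitely many vectors $\gamma_H(e_j)$. Fix $k$ with $k\varepsilon>\sum_j|\gamma_H(e_j)|$. For large $M$ we can write $Mp-kp_0=\sum_jw_j\gamma_H(e_j)$ with $w_j\ge0$, and then
\[
Mp=\sum_j\lfloor w_j\rfloor\gamma_H(e_j)+\Big(kp_0+\sum_j(w_j-\lfloor w_j\rfloor)\gamma_H(e_j)\Big)\in S_H.
\]
It therefore suffices to find a common interior point of $C_H$ and $C_{H'}$.

Letting $d\to0$ and $d\to\infty$ shows that the closure $\overline C_H$ contains $(2,H,H+2,2H)$ and $\mathbf 1=(1,1,1,1)$. The linear map
\[
\Pi(p)=\big(p_2-p_1,\ \tfrac H2(p_3-p_2),\ p_4-p_2\big)
\]
has kernel $\bR\mathbf 1$. For $K>0$ put
\[
D_K=\log\frac{1+2K}{1+K},\qquad a_K=\frac{\log(1+K)}{D_K},\qquad b_K=\frac{K}{(1+K)D_K}.
\]
Since $b_K\to1/\log2$ as $K\to\infty$, we can fix $K$ with $b_K>\max(c,1/c)$. The three vectors
\[
\frac{\gamma_{H'}(1)}{\log H'},\qquad \frac{(2,H',H'+2,2H')}{H'},\qquad \frac{\gamma_{H'}(K/H')}{D_K}
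\]
lie in $\overline C_{H'}$. As $\sigma\to\infty$, their images under $\Pi$ converge to the basis
\[
(1,0,0),\qquad(1,1/c,1),\qquad(a_K,b_K/c,1).
\]
The images of the corresponding vectors of $\overline C_H$ converge to the basis $(1,0,0)$, $(1,1,1)$, $(a_K,b_K,1)$.

By the choice of $K$ there is a number $b$ in $(1,b_K)\cap(1/c,b_K/c)$. If $a>\max(1,a_K)$, then $(a,b,1)$ has strictly positive coordinates in both bases. For large $\sigma$ it is therefore interior to both $\Pi\overline C_H$ and $\Pi\overline C_{H'}$.

A convex set with non-empty interior has the same interior as its closure, and a linear surjection maps this interior onto the interior of the image \cite[Theorems 6.3 and 6.6]{Roc70}. So there are interior points $p$ of $C_H$ and $p'$ of $C_{H'}$ with $p-p'\in\bR\mathbf 1$. Adding a non-negative multiple of $\mathbf 1$ preserves the interior of either cone. The larger of $p$ and $p'$ is thus interior to both.
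\end{proof}

\section{The example with many taxa}\label{sec:gtr}

Now let $Q$ be any rate matrix as in Section~\ref{sec:basics}, and let the root state have distribution $\pi$. Consider a clock-like binary tree with $n\ge3$ taxa. We fix the topology and the ages of all nodes other than the root, and let the age $H$ of the root vary.

Write $0=\mu_0<\mu_1<\dots<\mu_s$ for the distinct eigenvalues of $-Q$. If $s\ge2$, put
\[
\kappa=\min_{1\le k<s}\frac{\mu_{k+1}}{\mu_k},\qquad
J_Q=\Big(\frac{\log\kappa}{\kappa-1},\ \frac{\kappa\log\kappa}{\kappa-1}\Big).
\]
If $s=1$, as in the Neyman, Jukes--Cantor and other equal-input models, put $J_Q=(0,\infty)$.

\begin{theorem}\label{thm:gtr}
In this setting the following hold.
\begin{itemize}
\item[(a)] If $c\in J_Q$, then for every sufficiently large $H$ there are a gamma rate $A$ and a log-concave rate $B$ with $(H,A)\sim(cH,B)$.
\item[(b)] There is a constant $C$, depending only on $Q$ and the fixed part of the tree, with the following property. If $H\ge C$, $A$ is self-decomposable, $B$ is any rate and $(H,A)\sim(H',B)$, then $H'/H$ is within $C/H$ of $J_Q$.
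\end{itemize}
\end{theorem}

\begin{proof}
(a) By reversibility, the two edges at the root can be merged into one, whose length is $2H$ minus a constant. Expand every transition matrix in the spectral projections of $Q$. The probability of each pattern at rate $r$ becomes a linear combination of the terms
\begin{equation}\label{eq:terms}
\exp(-r(2\mu_kH+b)),\qquad 0\le k\le s,\quad b\in E_k .
\end{equation}
Neither the coefficients nor the finite sets $E_k$ depend on $r$ or $H$, and $E_0\subset[0,\infty)$. By enlarging these sets, we may assume that each has at least two elements and that $0\in E_0$. It suffices to verify condition (ii) of Theorem~\ref{thm:criterion} for the pairs
\[
(2\mu_kH+b,\ 2\mu_kcH+b),\qquad b\in E_k,\quad (k,b)\ne(0,0).
\]

For large $H$ both coordinates are positive, and both are ordered first by $k$ and then by $b$. The slope between consecutive pairs with the same $k$ is the logarithmic mean of their first coordinates. Within group $k$, the slopes are therefore strictly increasing and equal to $2\mu_kH+O(1)$.

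The slope from group $0$ to group $1$ is asymptotic to $2\mu_1cH/\log H$, so it tends to infinity and is $o(H)$. For $k\ge1$, the slope from group $k$ to group $k+1$ is asymptotic to $2cH\Lambda(\mu_k,\mu_{k+1})$. Hence all the slopes increase for large $H$, provided that
\[
\mu_k<c\,\Lambda(\mu_k,\mu_{k+1})<\mu_{k+1},\qquad 1\le k<s.
\]
With $t=\mu_{k+1}/\mu_k$ and $G(t)=(\log t)/(t-1)$, this reads $G(t)<c<G(1/t)$. Since $G$ is decreasing, these conditions together say that $c\in J_Q$.

(b) We may assume $s\ge2$, so there are at least three states. Label the taxa so that $1$ and $2$ lie on one side of the root, with most recent common ancestor of age $h$, and $3$ lies on the other side. Let $\phi_0=1,\phi_1,\dots$ be an orthonormal basis of $L^2(\pi)$ with $Q\phi_i=-\lambda_i\phi_i$. As in \cite{AAR08}, put $\nu_{ijl}=\sum_a\pi(a)\phi_i(a)\phi_j(a)\phi_l(a)$. Conditioning on the state of that ancestor gives
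\begin{equation}\label{eq:triple}
\bE[\phi_i(X_1)\phi_j(X_2)\phi_l(X_3)]
=\nu_{ijl}\,L_A\big(2\lambda_lH+(\lambda_i+\lambda_j-\lambda_l)h\big).
\end{equation}

We claim that for every $l$ there are $i,j$ with $(\lambda_i+\lambda_j-\lambda_l)\nu_{ijl}\ne0$. This number is the value at $(\phi_i,\phi_j)$ of the bilinear form
\[
(f,g)\mapsto\sum_a\pi(a)\phi_l(a)\,[Q(fg)-fQg-gQf](a).
\]
At the indicators of two distinct states $a,a'$, the form equals $-\pi(a)Q(a,a')(\phi_l(a)+\phi_l(a'))$. If the form vanished, we would have $\phi_l(a)+\phi_l(a')=0$ for all $a\ne a'$. With at least three states this forces $\phi_l=0$, which proves the claim.

Choose eigenvalues $\mu>0$ and $\mu'=\kappa\mu$ of $-Q$. For each of them, use \eqref{eq:triple} once with $(i,j)=(l,0)$ and once with the indices given by the claim. We obtain non-zero constants $b,b'$ such that $\psi_A(x)=\psi_B(y)$ for the four pairs
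\begin{gather*}
(2\mu H,\,2\mu H'),\qquad(2\mu H+b,\,2\mu H'+b),\\
(2\mu'H,\,2\mu'H'),\qquad(2\mu'H+b',\,2\mu'H'+b').
\end{gather*}
By Theorem~\ref{thm:criterion}, the four points $(\log x,y)$ lie on a convex graph. For large $H$, the first two are to the left of the last two. The slope of the chord joining the first and third points thus lies between the slope for the first two and the slope for the last two. The latter slopes are logarithmic means, so
\[
2\mu H-|b|\le 2H'\Lambda(\mu,\mu')\le2\mu'H+|b'|.
\]
Dividing by $2H\Lambda(\mu,\mu')$ proves (b).
\end{proof}

\noindent{\bf Remark.} In the Kimura two-parameter model with a transition four times as fast as each transversion, $\kappa=5/2$ and $J_Q\approx(0.61,1.53)$. As the Kimura model approaches Jukes--Cantor, $J_Q$ shrinks to the point $1$, although it is $(0,\infty)$ for Jukes--Cantor itself. This is possible because the constant in (b) depends on $Q$. The distinction between $s=1$ and $s\ge2$ also appears in \cite{Ste09,WS10}, for the different problem of comparing two gamma models through pairs of taxa.

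\section{The example near a given gamma distribution}\label{sec:fixed}

So far the gamma distribution has been allowed to depend on the trees. We now fix it in advance, and describe the trees in both settings by the age of the root.

\begin{theorem}\label{thm:fixed}
Let $A$ be any gamma rate. Consider either
\begin{itemize}
\item[(a)] the setting of Section~\ref{sec:three}, with $c>\log2$; or
\item[(b)] the setting of Section~\ref{sec:gtr} with $s=1$, and any $c>0$.
\end{itemize}
For every sufficiently large $H$ there is a rate $B_H$ with $(H,A)\sim(cH,B_H)$. These rates can be chosen so that the distribution of $B_H$ converges to that of $A$ in total variation as $H\to\infty$.
\end{theorem}

By Theorem~\ref{thm:three}, the constant $\log2$ in (a) is best possible for each individual gamma distribution.

\begin{proof}
In case (b), rescale $Q$ and the rates so that $2\mu_1=1$. Let $g(r)=g_0r^{\alpha-1}e^{-r/d}$ be the density of $A$. In both cases it suffices to find a positive measure $\omega$, close to $g(r)\,dr$, with
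\begin{equation}\label{eq:want}
\int e^{-(kcH+b)r}\,\omega(dr)=\int e^{-(kH+b)r}g(r)\,dr,\qquad b\in E_k.
\end{equation}
In case (a), $k\in\{0,1,2\}$, $E_0=E_1=\{0,2\}$ and $E_2=\{0\}$. In case (b), $k\in\{0,1\}$ and the $E_k$ are those of \eqref{eq:terms}. The equation with $k=b=0$ makes $\omega$ a probability measure.

For $k\ge1$, list $E_k$ as $b_0,b_1,\dots$. For $0\le j<|E_k|$, let $e_{kj}(u)$ be $j!(-H)^j$ times the divided difference of $b\mapsto e^{-bu/H}$ at $b_0,\dots,b_j$. By the mean value theorem, $e_{kj}(u)=u^je^{-\xi u/H}$ for some $\xi$ in the convex hull of $E_k$. Taking divided differences is an invertible linear operation, so the equations \eqref{eq:want} with $k\ge1$ are equivalent to
\begin{equation}\label{eq:divided}
H^\alpha\!\int e^{-kcHr}e_{kj}(Hr)\,\omega(dr)=H^\alpha\!\int e^{-kHr}e_{kj}(Hr)g(r)\,dr .
\end{equation}
Substituting $u=Hr$ and using dominated convergence, we see that the right side tends to
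\[
V_{kj}=g_0\int_0^\infty u^{j+\alpha-1}e^{-ku}\,du .
\]

Put $\Phi(u)=(u^je^{-kcu})_{k,j}$. We claim that $V=\int_0^\infty\Phi(u)\rho(u)\,du$ for some strictly positive function $\rho$. In case (b), take $\rho(u)=g_0u^{\alpha-1}e^{(c-1)u}$. In case (a), $V=g_0\Gamma(\alpha)(1,\alpha,2^{-\alpha})$. Take $\rho(u)=g_0\Gamma(\alpha)e^{cu}q(u)$, where $q$ is the gamma density with mean $\alpha$ and with shape $\beta$ satisfying
\[
(1+c\alpha/\beta)^{-\beta}=2^{-\alpha}.
\]
Such a $\beta$ exists because the left side tends to $1$ as $\beta\to0$, and to $e^{-c\alpha}<2^{-\alpha}$ as $\beta\to\infty$.

The coordinates of $\Phi$ are continuous and linearly independent. Hence any non-zero linear functional that is non-negative on all the $\Phi(u)$, $u>0$, is positive at $V$. So $V$ is interior to the convex cone that these vectors generate. Subtracting from $V$ a small positive combination of a basis chosen among them, we find that
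\[
V=\sum_lw_l\Phi(u_l),
\]
a finite sum in which $u_l>0$, $w_l>0$, and the $\Phi(u_l)$ span the whole space.

We seek $\omega$ in the form
\[
\omega(dr)=H^{-\alpha}\sum_lw_l'\,\delta_{u_l/H}(dr)
+\mathbf 1_{\{r>H^{-1/2}\}}\,g(r)\,dr
+\mathbf 1_{[1,2]}(r)\sum_{b\in E_0}\zeta_be^{-br}\,dr .
\]
The equations \eqref{eq:divided}, together with \eqref{eq:want} for $k=0$, form a linear system in $(w',\zeta)$. The last two parts of $\omega$ are carried by the set $\{Hr\ge\sqrt H\}$, on which $H^\alpha e^{-kcHr}e_{kj}(Hr)\to0$ uniformly. The coefficients and right sides of the system therefore converge to those of
\[
\sum_lw_l'\Phi(u_l)=V,\qquad
\sum_{b\in E_0}\zeta_b\int_1^2e^{-(b+b')r}\,dr=0\quad(b'\in E_0).
\]

The matrix in the second block is the Gram matrix of linearly independent functions. The limiting system thus has full row rank, and $(w,0)$ solves it. It follows that the original system has solutions, for large $H$, that converge to $(w,0)$. Since $g$ is bounded away from $0$ on $[1,2]$, the resulting $\omega$ is eventually positive. Its form shows that it converges to $g(r)\,dr$ in total variation.
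\end{proof}

\noindent{\bf Remark.} Substantial errors also occur well away from saturation. In the example of Section~\ref{sec:three}, take $\sigma=99$ and $L_A(z)=(1+z/5)^{-1/4}$. The values of $L_A$ at the points \eqref{eq:four} are
\[
(p_1,p_2,p_3,p_4)\approx(0.91932,\ 0.46714,\ 0.46494,\ 0.39519).
\]
So taxa $1$ and $2$ differ at about $4\%$ of sites, and taxa $1$ and $3$ at about $30\%$. The equations saying that $w_0+w_1e^{-rz}$ takes these values at $z=2,H',H'+2,2H'$ can be solved explicitly, starting from
\[
e^{-rH'}=\frac{p_3-p_4}{p_1-p_2},\qquad
\frac{1-e^{-2r}}{1-e^{-rH'}}=\frac{p_2-p_3}{p_2-p_4}.
\]
The solution has $w_0\approx0.38$, $w_1\approx0.55$ and $\tau\approx142$. The map $(w_0,w_1,r,H')\mapsto p$ has a smooth local inverse, so a nearby solution persists when the remaining mass $1-w_0-w_1$ is placed at a sufficiently large rate. Three classes of sites, one of them invariable, thus reproduce the gamma data exactly with an edge about $43\%$ longer.

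\section{Conclusions and Future Research}\label{sec:conclusion}

The unidentifiability found in \cite{EW04} is not confined to nearby edge-lengths. In that example, a gamma model that fits perfectly overestimates the unknown edge-length by a factor of less than $1/\log2$, but it can underestimate it by any factor. For stationary models with a known rate matrix, the worst error in the age of a very old root is determined by the spacing of the eigenvalues. Theorem~\ref{thm:fixed} also shows that the continuous dependence of the edge-length on the rate distribution, noted in \cite{EW04}, is not uniform in the edge-length, even for relative errors.

Several questions remain. Our bounds require one of the two rates to be self-decomposable. Discretized gamma distributions and mixtures with invariable sites are covered as competitors, but we have no bound when both rates are of those kinds. The bound in Theorem~\ref{thm:gtr}(b) assumes that the two models share a rate matrix, and it would be useful to know what replaces it otherwise. Finally, when $s\ge2$ we have not determined how much of $J_Q$ is attained by a gamma distribution of prescribed shape.

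\end{document}
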